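# A Short Proof of the Stochastic Dominance Theorem for the m–MAD Portfolio Model

Claude

*Autonomous unpublished manuscript*

The m–MAD model of Michalowski and Ogryczak maximizes the mean return of a portfolio less a weighted sum of $m$ recursively defined downside semideviations. Their main theorem concerns integrable returns and weights $1\ge\lambda_1\ge\dots\ge\lambda_m>0$. It states that an optimal portfolio can be dominated, in the sense of second degree stochastic dominance, only by another optimal portfolio with the same mean and the same $m$ semideviations. We prove this theorem in full from the definitions, by induction on a single inequality between real numbers. The proof needs neither the consistency theorem for the MAD model nor the proposition that truncation at the mean preserves dominance.

Keywords: Portfolio Optimization, Downside Risk, Stochastic Dominance

## 1. INTRODUCTION

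Since Markowitz [4], portfolios have commonly been selected by trading expected return against a scalar measure of risk. Konno and Yamazaki [2] took the mean absolute deviation as that measure, and their MAD model is a linear program when there are finitely many scenarios. A natural test for any such model is whether its solutions can be improved in the sense of second degree stochastic dominance (SSD). Ogryczak and Ruszczyński [8] showed that MAD solutions pass this test, up to ties in mean and risk, when the absolute semideviation has a weight in $(0,1]$. A corresponding order property of the Dutch premium principle had been established by van Heerwaarden and Kaas [9].

Michalowski and Ogryczak [5] introduced the m–MAD model, which charges extra for large shortfalls. They extended the result of [8] to it, for positive nonincreasing weights bounded by 1 (Theorems 3 and 4 of [5]). Their proof starts from the theorem of [8] and strengthens it to the statement that $R\mapsto\min\{R,E\{R\}\}$ preserves SSD. It then applies this statement along two sequences of successively truncated random variables. Krzemienowski and Ogryczak [3] later carried the truncation method over to other risk measures. General results on law invariant convex risk measures [1] offer another route to the weak inequalities, but they do not by themselves give the strict ones that the efficiency theorem requires.

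The purpose of this paper is to show that these intermediate results can be dropped. We keep the two original returns fixed and compare only their target levels. One inequality then gives the weak and the strict comparison together, at every level, the MAD case included.

The ingredients have precedents. The recursion (7) and the summation by parts (10) below are taken from [5]. At the first level, our estimate is a form of the slope argument of [8]. Up to a change of sign, (7) is also the classical recursion for optimal stopping of independent, identically distributed observations [6], and weak comparison of such values by induction is a standard device in that field (see [7] for stochastic orders in optimal stopping). Our contribution is to apply this device to the m–MAD model with a positive constant that is the same at all levels, which settles strictness in the same step. The accounts of the methods of [3], [6], [8] and [9] are given from memory. No cited result is used in the proofs.

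Section 2 recalls the MAD model and the dominance relation, and Section 3 defines the m–MAD model. Section 4 contains the proof, and Section 5 comments on it.

## 2. THE MAD MODEL

Let $R_1,\dots,R_n$ be the random rates of return of $n$ securities, with $E\{|R_j|\}<\infty$. Let $Q\subseteq\mathbb R^n$ be an arbitrary set of feasible portfolios. A portfolio $\mathbf x$ has the return $R_{\mathbf x}=\sum_j R_jx_j$ and the mean $\mu(\mathbf x)=E\{R_{\mathbf x}\}$. For a trade-off coefficient $\lambda>0$, the MAD model is

$$\max\ \{\mu(\mathbf x)-\lambda E\{\max\{\mu(\mathbf x)-R_{\mathbf x},0\}\}\ :\ \mathbf x\in Q\}.\tag{1}$$

Dominance is defined through the function

$$F^{(2)}_{\mathbf x}(\eta)=\int_{-\infty}^{\eta}P\{R_{\mathbf x}\le\xi\}\,d\xi .$$

One writes $R_{\mathbf x'}\succeq_{SSD}R_{\mathbf x''}$ if $F^{(2)}_{\mathbf x'}(\eta)\le F^{(2)}_{\mathbf x''}(\eta)$ for all real $\eta$, and $R_{\mathbf x'}\succ_{SSD}R_{\mathbf x''}$ if, in addition, the inequality is strict for some $\eta$. A portfolio $\mathbf x^0\in Q$ is *efficient under SSD* if no $\mathbf x\in Q$ satisfies $R_{\mathbf x}\succ_{SSD}R_{\mathbf x^0}$.

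Exchanging the integral and the expectation gives

$$F^{(2)}_{\mathbf x}(\eta)=E\{\max\{\eta-R_{\mathbf x},0\}\}=\eta-E\{\min\{R_{\mathbf x},\eta\}\}.\tag{2}$$

Thus $R_{\mathbf x'}\succeq_{SSD}R_{\mathbf x''}$ means exactly that

$$E\{\min\{R_{\mathbf x'},\eta\}\}\ \ge\ E\{\min\{R_{\mathbf x''},\eta\}\}\quad\text{for all real }\eta.\tag{3}$$

## 3. THE EXTENDED MODEL

Fix $m\ge1$. The m–MAD model measures the mean shortfall below a target, lowers the target by that amount, and repeats. Starting from $\mu_0(\mathbf x)=\mu(\mathbf x)$, it defines

$$\bar\delta_i(\mathbf x)=E\{\max\{\mu_{i-1}(\mathbf x)-R_{\mathbf x},0\}\},\qquad \mu_i(\mathbf x)=\mu_{i-1}(\mathbf x)-\bar\delta_i(\mathbf x)\tag{4}$$

for $i=1,\dots,m$. The model is

$$\max\ \{f(\mathbf x)\ :\ \mathbf x\in Q\},\qquad f(\mathbf x)=\mu(\mathbf x)-\sum_{i=1}^m\lambda_i\bar\delta_i(\mathbf x),\tag{5}$$

where the weights satisfy

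$$1\ge\lambda_1\ge\dots\ge\lambda_m>0.\tag{6}$$

These are formulas (19) and (20) of [5], and $m=1$ gives (1). Since the semideviations are nonnegative, no target $\mu_i(\mathbf x)$ exceeds $\mu(\mathbf x)$. By (2) and (4),

$$\mu_i(\mathbf x)=E\{\min\{R_{\mathbf x},\mu_{i-1}(\mathbf x)\}\}\quad\text{for } i=1,\dots,m.\tag{7}$$

## 4. CONSISTENCY WITH STOCHASTIC DOMINANCE

We first show that, under dominance, a fixed fraction of the gap between two targets survives each step of (7). This contains Theorem 3 of [5].

**THEOREM 1:** Let $R_{\mathbf x'}\succeq_{SSD}R_{\mathbf x''}$, and put $\Delta_i=\mu_i(\mathbf x')-\mu_i(\mathbf x'')$ and $p=P\{R_{\mathbf x'}\ge\mu(\mathbf x')\}$. Then $p>0$ and

$$\Delta_i\ \ge\ p\,\Delta_{i-1}\ \ge\ 0\quad\text{for } i=1,\dots,m.\tag{8}$$

In particular, $\mu_i(\mathbf x')\ge\mu_i(\mathbf x'')$ for $i=0,\dots,m$, and a strict inequality at one level forces strict inequalities at all later levels.

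**PROOF:** Write $X=R_{\mathbf x'}$ and $Y=R_{\mathbf x''}$. We have $p>0$ because $X$ cannot lie almost surely below its own mean. Letting $\eta\to\infty$ in (3) gives $\Delta_0\ge0$, by dominated convergence.

Suppose that $\Delta_{i-1}\ge0$, and put $a=\mu_{i-1}(\mathbf x')$ and $b=\mu_{i-1}(\mathbf x'')$, so that $b\le a\le E\{X\}$. The difference $\min\{X,a\}-\min\{X,b\}$ is nonnegative, and it equals $a-b$ whenever $X\ge E\{X\}$. Hence, by (7) and by (3) with $\eta=b$,

$$\Delta_i=E\{\min\{X,a\}\}-E\{\min\{Y,b\}\}\ \ge\ E\{\min\{X,a\}-\min\{X,b\}\}\ \ge\ p\,(a-b).\tag{9}$$

Since $a-b=\Delta_{i-1}\ge 0$, this completes the induction. ■

The main result, Theorem 4 of [5], follows.

**THEOREM 2:** Let $\mathbf x^0$ be an optimal solution of (5), with weights satisfying (6). If $\mathbf x'\in Q$ and $R_{\mathbf x'}\succeq_{SSD}R_{\mathbf x^0}$, then $\mathbf x'$ is also optimal, $\mu(\mathbf x')=\mu(\mathbf x^0)$, and $\bar\delta_i(\mathbf x')=\bar\delta_i(\mathbf x^0)$ for $i=1,\dots,m$. Thus $\mathbf x^0$ is efficient under SSD unless it is dominated by a portfolio with the same mean and the same $m$ semideviations. In particular, a unique optimal solution is efficient under SSD.

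**PROOF:** Put $\lambda_0=1$ and $\lambda_{m+1}=0$. Substituting $\bar\delta_i=\mu_{i-1}-\mu_i$ in (5) gives

$$f(\mathbf x)=\sum_{k=0}^m(\lambda_k-\lambda_{k+1})\,\mu_k(\mathbf x),\tag{10}$$

and the coefficients are nonnegative by (6). Apply Theorem 1 with $\mathbf x''=\mathbf x^0$. Since $\mathbf x^0$ is optimal, for each $i=0,\dots,m$ we obtain

$$0\ \ge\ f(\mathbf x')-f(\mathbf x^0)\ \ge\ \lambda_m\Delta_m\ \ge\ \lambda_m\,p^{\,m-i}\Delta_i\ \ge\ 0.\tag{11}$$

As $\lambda_m>0$ and $p>0$, every $\Delta_i$ vanishes. The two portfolios therefore have the same targets, and by (4) and (5) the same mean, semideviations and objective value. ■

## 5. DISCUSSION

The proof in [5] carries a dominance relation between two distributions from one level to the next. This is why it needs the truncated random variables, their $F^{(2)}$ functions and a preservation result, with strictness imported from [8]. The proof above carries only the inequality $b\le a$, and (9) replaces all of these steps.

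It also assumes less. Dominance was used only through $\mu(\mathbf x')\ge\mu(\mathbf x'')$ and through (3) at the $m$ points $\mu_0(\mathbf x''),\dots,\mu_{m-1}(\mathbf x'')$. Theorem 1, and the equalities in Theorem 2 (where $\mathbf x''=\mathbf x^0$), therefore remain valid when SSD is replaced by these $m+1$ scalar inequalities.

Finally, the factor $p$ in (8) cannot be increased, as the two-point example (16) of [5] shows. Let $R_{\mathbf x'}$ equal $1$ with probability $p\in(0,1)$ and $0$ otherwise, and let $R_{\mathbf x''}=0$. Then (7) gives $\Delta_i=p^{\,i+1}$, so that $\Delta_i=p\,\Delta_{i-1}$ at every level.
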